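\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Convergence of Empirical Measures under Wasserstein Distance
in Unbounded Spaces: A Proof without Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of Lei's upper bound on the expected
Wasserstein error of an empirical measure in a Banach space under a
moment condition. Earlier arguments construct a multiscale coupling on
each bounded layer of the space and then join the layers. We instead
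place a step function between the two functions of the Kantorovich dual
problem. A single induction treats all scales, all layers and all orders
$p\ge1$, and gives the theorem with constant $6^p$. We also give short
derivations of Lei's dimension-free Euclidean rates, including the
boundary cases, and of his two sharp rates in Hilbert space.
\end{abstract}

\section{Introduction}
For $p\ge1$ and probability measures $\nu,\mu$ on a Banach space $\X$,
the \emph{Wasserstein distance} $W_p$ is defined by
\[
W_p^p(\nu,\mu)=\inf_\xi\int\|x-y\|^p\,\xi(dx,dy),
\]
where $\xi$ runs over the couplings of $\nu$ and $\mu$. A coupling is a
plan for moving one distribution of mass onto the other, so the natural
way to bound $W_p$ from above is to exhibit a cheap plan.

Let $\hat\mu$ be the empirical measure of $n$ independent samples from
$\mu$. The study of $\E W_p(\hat\mu,\mu)$ goes back to \citet{Dudley},
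who treated $p=1$ using Lipschitz test functions. For general $p$,
\citet{DSS}, \citet{BLG}, \citet{FG} and \citet{WB} build plans along
nested partitions. \citet{Lei} combines these methods into a general
bound for unbounded Banach spaces (his Theorem 2.3), from which he
derives rates in Euclidean and functional spaces.

Lei's proof has three stages. Measures on a bounded set are coupled by a
Markov chain passing through a sequence of intermediate measures. A
second coupling joins the conditional distributions on layers of growing
radius. A further computation removes the random normalizations created
by conditioning. A bounded estimate followed by a joining of layers is
also the scheme of \citet{SP}, \citet{Fournier}, \citet{SH} and
\citet{DFM}.

In this paper we prove Lei's theorem in full, with these three stages
replaced by one induction on intervals of the real line. The only
transport result we use is Kantorovich duality, an identity that holds
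for general costs and involves no partitions, moments or sampling.

\subsection{Motivating examples.}
Two simple cases explain the idea.

\textit{Example 1. Lipschitz functions.}
For $p=1$ one has to bound $\int f\,d(\hat\mu-\mu)$ over $1$-Lipschitz
$f$. On cells of diameter $\epsilon$, such an $f$ is within $\epsilon$
of a step function. Summing the differences between these step functions
at successive scales gives a multiscale bound. This is the approach of
\citet{Dudley}, and of \citet{Kl20} for H\"older test functions.

\textit{Example 2. Quadratic cost.}
For $p=2$ the dual problem involves two functions with
$f(x)-g(y)\le\|x-y\|^2$, and the error at scale $\epsilon$ should be
$\epsilon^2$. On the real line one such pair is $f(x)=x$,
$g(y)=y+1/4$. Each function varies by $\epsilon$ on an interval of length
$\epsilon$, so approximating either one is too costly. Indeed,
\citet[Section 2.3]{WB} note that Dudley's technique does not carry over
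to $p\neq1$. However, the step function $\lceil4x\rceil/4$ lies
\emph{between} $f$ and $g$, and needs no scale finer than $1/4$. A
function between the two, up to a small error, is all that an upper
bound requires.

\subsection{Overview of results.}
In Section~\ref{sec:general} we show that such a step function always
exists, and deduce Lei's general bound (Theorem~\ref{thm:general}). The
complete proof, including the construction of the partitions, is
Appendix~\ref{app:general}.

In Section~\ref{sec:euclid} we recover his Theorem 3.1 for $\mathbb R^d$,
with a constant free of $d$. One factorization replaces the nine cases of
the original calculation.

In Section~\ref{sec:function} we recover the matching upper and lower
bounds of his Theorems 4.1 and 4.2. Both follow from a bound at a single
scale and a comparison of volumes. The concentration inequalities in
\citet{Lei} rest on separate arguments and are not revisited.

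\paragraph{Notation.}
The space $\X$ is separable (see Remark~\ref{rem:sep}) and measures are
Borel.\\
$X$ has law $\mu$, and $\|Z\|_q=(\E|Z|^q)^{1/q}$ for a real random
variable $Z$.\\
$N_\epsilon(B)\le\infty$ is the least number of closed $\epsilon$-balls
centered in $B$ that cover $B$.\\
A \emph{cell} is a member of a partition; cells are nonempty.\\
$a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$.

\section{A general upper bound by duality}\label{sec:general}
We work under Lei's assumptions. Let $\rho:\X\to[0,\infty]$ be a Borel
function such that
\begin{enumerate}
\item[(R1)] $\rho(ax)=|a|\rho(x)$ for $a\in\mathbb R$;
\item[(R2)] $B_0=\{\rho\le1\}$ lies in the closed unit ball of $\X$.
\end{enumerate}
The size of $B_0$ is measured by $\bar N_\ell=N_{3^{-(\ell+1)}}(B_0)$,
$\ell\ge0$, and the tail of $\mu$ by $M_q=\|\rho(X)\|_q$.

\subsection{Cells and tolerances.}
The layers $B_0$ and $B_j=\{2^{j-1}<\rho\le2^j\}$, $j\ge1$, partition
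$S=\{\rho<\infty\}$. On $S$ define
\[
r(x)=2^j\quad(x\in B_j),\qquad
w_\ell(x)=\tfrac12\big(3^{-\ell}r(x)\big)^p\quad(\ell\ge-1).
\]
We think of $w_\ell(x)$ as the error tolerated at $x$ at level $\ell$.

\begin{lemma}\label{lem:cells}
For every integer $L\ge0$ there are countable Borel partitions
$\{S\}=\A_{-1},\A_0,\dots,\A_L$ of $S$, each refining the previous one,
such that
\begin{enumerate}
\item[(a)] for $0\le\ell\le L$, each $B_j$ is a union of at most
$\bar N_\ell$ cells of $\A_\ell$;
\item[(b)] for $-1\le\ell\le L$, any $x,y$ in the same cell of $\A_\ell$
satisfy $\|x-y\|^p\le w_\ell(x)+w_\ell(y)$.
\end{enumerate}
\end{lemma}

The cells are obtained by rounding to coarser and coarser nets, as is
usual in chaining. Within a layer they are the familiar nested partitions
of \citet[Lemma 2.1]{BLG} and \citet[Proposition 3]{WB}. The point of
stating (b) with two tolerances, rather than a diameter, is that the
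unbounded cell $S$ satisfies it too. This is why the layers will not have
to be joined afterwards.

\subsection{Step functions between a dual pair.}
Call $(f,g)$ a \emph{dual pair} if $f,g$ are bounded and continuous on
$\X$ and $f(x)-g(y)\le\|x-y\|^p$ for all $x,y$.

\begin{lemma}\label{lem:step}
For every dual pair there are functions $h_{-1},\dots,h_L$ on $S$, with
$h_\ell$ constant on each cell of $\A_\ell$, such that
\begin{equation}\label{eq:step}
f-w_\ell\le h_\ell\le g+w_\ell\quad(\ell\ge-1),\qquad
|h_\ell-h_{\ell-1}|\le w_{\ell-1}\quad(\ell\ge0).
\end{equation}
\end{lemma}

The rule is to start from a constant and, at each refinement, to change
the value as little as the first condition allows. Choosing a value
between a supremum and an infimum is the classical step in extending
Lipschitz functions \citep[cf.][]{McShane}. Lemma~\ref{lem:step} can also
be viewed as a dual counterpart of the formula for $W_p$ on compact
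ultrametric spaces \citep{Kl15}, which \citet{SSZM} apply to empirical
measures on finite spaces. Neither result is used here.

\subsection{The upper bound.}
\begin{theorem}\label{thm:general}
Assume (R1), (R2) and $M_q<\infty$ for some $q>p\ge1$. For all integers
$n\ge1$ and $L\ge0$,
\begin{equation}\label{eq:general}
\E W_p^p(\hat\mu,\mu)\le6^pM_q^p\sum_{j\ge0}2^{pj}
\Big\{2^{-qj}3^{-pL}+\sum_{\ell=0}^{L}3^{-p\ell}
\Big[2^{-qj}\wedge\big(\bar N_\ell2^{-qj}/n\big)^{1/2}\Big]\Big\}.
\end{equation}
\end{theorem}

This is Theorem 2.3 of \citet{Lei}, with $L$ for his $\ell^*$ and $6^p$
for his unspecified $c_{p,q}$. To prove it we replace both $f$ and $g$ by
$h_L$ and expand $h_L$ in its increments. The result is inequality
\eqref{eq:pathwise} below. Inequalities of that type are known
\citep{DSS,FG,Lei}, and we take the expectation exactly as \citet{FG} and
\citet{Lei} do. Our contribution is the route to the inequality.

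There are other routes to the bounded case. \citet[Proposition 1]{WB} and
\citet[Theorem 2.2]{CNR} split the two measures into pieces that are
coupled at different scales, and \citet{Zighem} obtains a multiscale
bound on $\mathbb R^d$ by alternately smoothing and removing common mass.
Substituting a different bounded estimate into Lei's proof shortens at
most its first stage. Lemma~\ref{lem:step} replaces all three, and no
measure other than $\mu$ and $\hat\mu$ ever appears.

For applications we let $L\to\infty$ in \eqref{eq:general}, which gives
\begin{equation}\label{eq:series}
\E W_p^p(\hat\mu,\mu)\le6^pM_q^p\sum_{j,\ell\ge0}2^{-(q-p)j}\,3^{-p\ell}
\Big[1\wedge\big(2^{qj}\bar N_\ell/n\big)^{1/2}\Big].
\end{equation}

\begin{remark}\label{rem:sep}
The theorem also holds in a nonseparable space, under the usual
convention that $\mu$ is carried by a separable subspace. Pass to the
closed span of that subspace and of the centers of one optimal covering
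for each finite $\bar N_\ell$. This space is separable, and no
$\bar N_\ell$ increases.
\end{remark}

\section{Euclidean spaces: three competing exponents}\label{sec:euclid}
Take $\X=\mathbb R^d$ with any norm, and $\rho(x)=\|x\|$.

\begin{theorem}\label{thm:euclid}
Let $q>p\ge1$ and $M_q<\infty$. Let $\theta$ be the smallest entry of the
list $(1-p/q,\ p/d,\ 1/2)$, and let $\zeta+1$ be the number of entries
equal to $\theta$. For $n\ge2$,
\[
\E W_p(\hat\mu,\mu)\le c_{p,q}\,M_q\,n^{-\theta/p}(\log n)^{\zeta/p},
\]
where $c_{p,q}$ depends on $p$ and $q$ alone.
\end{theorem}

\begin{remark}
We have $\zeta=2$ when $d=q=2p$. We have $\zeta=1$ when $q>d=2p$, when
$q=2p>d$, and when $d>2p$ and $q=dp/(d-p)$. Otherwise $\zeta=0$. These are
the exponents in Theorem 3.1 of \citet{Lei}, where $dp/(d-p)$ is to be
read as $\infty$ for $d\le p$.
\end{remark}

The three entries come from the tail, the dimension and the sampling
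noise. The proof in Appendix~\ref{app:rates} writes the general term of
\eqref{eq:series} as a product with one factor for each, so that every tie
costs one logarithm.

\section{Functional spaces}\label{sec:function}
When covering numbers grow quickly, a single scale in \eqref{eq:series}
is enough.

\begin{corollary}\label{cor:one}
In the setting of Theorem~\ref{thm:general}, let $\kappa=(q-p)/(2q)$. For
every $\epsilon>0$,
\[
\E W_p(\hat\mu,\mu)\le c_{p,q}M_q
\big[\epsilon+(N_\epsilon(B_0)/n)^{\kappa/p}\big].
\]
\end{corollary}

Now let $\X$ be the Hilbert space of square-summable sequences. Given
positive numbers $1\ge\tau_1\ge\tau_2\ge\cdots$ tending to $0$, take
$\rho(x)=[\sum_m(x_m/\tau_m)^2]^{1/2}$. For $M>0$, the worst-case error
under the moment condition is
\[
R_n=\sup\big\{\E W_p(\hat\mu,\mu):\ \|\rho(X)\|_q\le M\big\}.
\]
Lei estimates $R_n$ using sharp entropy results for ellipsoids. The
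following standard volume bound suffices.

\begin{lemma}\label{lem:volume}
Let $H(\epsilon)=\sum_{m\ge1}\log_+(\tau_m/\epsilon)$. Then
$H(\epsilon)\le\log N_\epsilon(B_0)\le H(\epsilon/6)$ for all
$\epsilon>0$.
\end{lemma}

\subsection{Polynomial decay.}
\begin{theorem}\label{thm:poly}
Let $q>p\ge1$ and $\tau_m=m^{-b}$ with $b>0$. There are $c,C>0$, depending
only on $(p,q,b)$, such that for $n\ge2$,
\[
cM(\log n)^{-b}\le R_n\le CM(\log n)^{-b}.
\]
\end{theorem}
For $b>1/2$ this is Theorem 4.1 of \citet{Lei}.

\subsection{Exponential decay.}
\begin{theorem}\label{thm:exp}
Let $q>p\ge1$ and $\tau_m=\gamma^{-(m-1)}$ with $\gamma>1$. There are
$c,C>0$, depending only on $(p,q,\gamma)$, such that for $n\ge2$,
\[
cMe^{-\sqrt{2\log\gamma\log n}}\le R_n\le CMe^{-\sqrt{2\log\gamma\log n}}.
\]
\end{theorem}
This is Theorem 4.2 of \citet{Lei}. For both lower bounds we keep his
example, the uniform distribution on $n$ separated points.

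\appendix
\section{Background on duality}
Kantorovich duality \citep[Theorem 5.10(i)]{Villani} states the following.
Let $\nu,\mu$ be Borel probability measures on a Polish space and let
$c(x,y)\ge0$ be lower semicontinuous. Then the infimum of $\int c\,d\xi$
over couplings $\xi$ of $\nu$ and $\mu$ equals the supremum of
$\int f\,d\nu-\int g\,d\mu$ over bounded continuous $f,g$ with
$f(x)-g(y)\le c(x,y)$ for all $x,y$. In particular,
\begin{equation}\label{eq:dual}
W_p^p(\nu,\mu)=\sup\Big\{\int f\,d\nu-\int g\,d\mu:\
(f,g)\text{ a dual pair}\Big\}.
\end{equation}

\section{Proof of the general bound}\label{app:general}
\begin{proof}[Proof of Lemma~\ref{lem:cells}]
For $0\le k\le L$, list the $\bar N_k$ centers of a $3^{-(k+1)}$-covering
of $B_0$; if $\bar N_k=\infty$, use a dense sequence in $B_0$. Let
$\pi_k:B_0\to B_0$ send each point to the first center within distance
$3^{-(k+1)}$. For $0\le\ell\le L$ put
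\[
T_\ell(x)=\pi_\ell\circ\pi_{\ell+1}\circ\cdots\circ\pi_L\big(x/r(x)\big),
\]
and let $\A_\ell$ consist of the nonempty level sets of $(r,T_\ell)$. Then
(a) holds, and the partitions are nested because
$T_{\ell-1}=\pi_{\ell-1}\circ T_\ell$ for $\ell\ge1$. Since
\[
\|T_\ell(x)-x/r(x)\|\le\sum_{k\ge\ell}3^{-(k+1)}=3^{-\ell}/2,
\]
points $x,y$ of one cell satisfy $r(x)=r(y)$ and
$\|x-y\|\le3^{-\ell}r(x)$. This is (b) for $\ell\ge0$. For $\ell=-1$, (R2)
gives $\|x\|\le r(x)$, so
$\|x-y\|^p\le2^{p-1}(r(x)^p+r(y)^p)\le w_{-1}(x)+w_{-1}(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $x,y\in F\in\A_\ell$, property (b) gives
$f(x)-w_\ell(x)\le g(y)+w_\ell(y)$. Hence the interval
\[
I_F=\Big[\sup_F(f-w_\ell),\ \inf_F(g+w_\ell)\Big]
\]
is nonempty. The first condition in \eqref{eq:step} says that the value of
$h_\ell$ on $F$ lies in $I_F$. Let $h_{-1}$ be any constant in $I_S$.

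For $\ell\ge0$ and $F\in\A_\ell$, both $h_{\ell-1}$ and $w_{\ell-1}$ are
constant on $F$; call their values $a$ and $w$. Define $h_\ell$ on $F$ as
the point of $I_F$ nearest to $a$. By induction $f\le a+w$ and $g\ge a-w$
on $F$. So the left endpoint of $I_F$ is at most $a+w$, and its right
endpoint is at least $a-w$. Thus $|h_\ell-a|\le w$ on $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $M_q=0$, then $X=0$ almost surely by (R1) and (R2). Otherwise, both
sides of \eqref{eq:general} being homogeneous of degree $p$, we rescale
$X$ so that $M_q=1/2$. Then $\mu(S)=1$ and $\mu(B_j)\le2^{-qj}$, trivially
for $j=0$ and by Markov's inequality for $j\ge1$. As $q>p$, every
$w_\ell$ is $\mu$-integrable.

Fix a sample in $S$ and a dual pair, and take the functions $h_\ell$ of
Lemma~\ref{lem:step}. They are integrable by \eqref{eq:step}, and $h_{-1}$
is constant, so
\[
\int f\,d\hat\mu-\int g\,d\mu\le\int w_L\,d(\hat\mu+\mu)
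+\sum_{\ell=0}^L\int(h_\ell-h_{\ell-1})\,d(\hat\mu-\mu).
\]
On a cell of $\A_\ell$ inside $B_j$, the increment $h_\ell-h_{\ell-1}$ is
a constant of size at most $\frac12(3^{1-\ell}2^j)^p$. Taking the supremum
in \eqref{eq:dual} gives
\begin{equation}\label{eq:pathwise}
W_p^p(\hat\mu,\mu)\le\int w_L\,d(\hat\mu+\mu)
+\frac{3^p}2\sum_{j\ge0}2^{pj}\sum_{\ell=0}^L3^{-p\ell}
\sum_{F\in\A_\ell,\,F\subseteq B_j}|\hat\mu(F)-\mu(F)|.
\end{equation}
The first term has expectation at most $\sum_j2^{pj}2^{-qj}3^{-pL}$. Since
$\hat\mu(F)$ has mean $\mu(F)$ and variance at most $\mu(F)/n$, we have
$\E|\hat\mu(F)-\mu(F)|\le2\mu(F)\wedge(\mu(F)/n)^{1/2}$. By (a) and the
Cauchy--Schwarz inequality, the innermost sum therefore has expectation at
most $2[2^{-qj}\wedge(\bar N_\ell2^{-qj}/n)^{1/2}]$. This proves
\eqref{eq:general}, because $3^p=6^pM_q^p$.
\end{proof}

\section{Proofs of the Euclidean and functional rates}\label{app:rates}
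We use $\E W_p\le(\E W_p^p)^{1/p}$ throughout, and write $\lesssim$ for
inequality up to a constant of the kind allowed in the statement being
proved.

We also use the usual packing argument. Let $U$ be the unit ball of a norm
on $\mathbb R^d$ and let $K\supseteq\epsilon U$ be compact and convex. A
maximal subset of $K$ with mutual distances greater than $\epsilon$ is an
$\epsilon$-covering. The balls of radius $\epsilon/2$ around its points
are disjoint and lie in $\frac32K$. Hence
\begin{equation}\label{eq:volume}
N_\epsilon(K)\le3^d\operatorname{vol}(K)/\operatorname{vol}(\epsilon U).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Put $\alpha=1-p/q$, $\beta=p/d$, and
\[
u=2^{qj},\qquad v=3^{d(\ell+2)},\qquad z=uv/n.
\]
By \eqref{eq:volume}, $\bar N_\ell\le v$. So the $(j,\ell)$ term of the
series in \eqref{eq:series} is at most
$9^pu^{-\alpha}v^{-\beta}(1\wedge z^{1/2})$. The sequences $u^{-\alpha}$
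and $v^{-\beta}$ are geometric with ratios $2^{p-q}$ and $3^{-p}$, so the
terms with $u>n$ or $v>n$ contribute
$\lesssim n^{-\alpha}+n^{-\beta}\le2n^{-\theta}$.

In the remaining terms each index takes $\lesssim\log n$ values. Write
\[
u^{-\alpha}v^{-\beta}(1\wedge z^{1/2})
=n^{-\theta}\cdot u^{-(\alpha-\theta)}\cdot v^{-(\beta-\theta)}
\cdot\big(z^{1/2-\theta}\wedge z^{-\theta}\big).
\]
Attach the last three factors to the entries $\alpha,\beta,1/2$
respectively. Each factor is at most $1$, so its sum over one index is
$\lesssim\log n$. If its entry exceeds $\theta$, then its sum over an
index on which it depends is geometric (for the third factor, split the
sum at $z=1$). That sum is then bounded uniformly in $n$ and in the other
index.

Drop one factor whose entry equals $\theta$. Sum the other two over
different indices, beginning with the third factor if it is kept. Exactly
$\zeta$ of these two have entry $\theta$, so the total is at most a
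constant times $n^{-\theta}(\log n)^\zeta$.

The constant depends on $d$ only through the ratios of the geometric sums.
For $d>p/(\alpha\wedge\frac12)$ we drop the second factor, sum the third
over $\ell$, and sum the first over $j$. The ratios are $3^{-(d/2-p)}$,
$3^{-p}$ and $2^{-q(\alpha-p/d)}$. They are less than $1$ and
nonincreasing in $d$, so one constant serves for all such integers $d$.
Only finitely many other $d$ remain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The terms of the series in \eqref{eq:series} with $3^{-(\ell+1)}<\epsilon$
sum to $\lesssim\epsilon^p$. In the others,
$\bar N_\ell\le N_\epsilon(B_0)$. As $1\wedge z^{1/2}\le z^\kappa$, they
are at most $2^{-(q-p)j/2}3^{-p\ell}(N_\epsilon(B_0)/n)^\kappa$. Sum over
$j$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $d$ be the number of $m$ with $\tau_m>\epsilon$, and let
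$K\subseteq B_0$ be the projection of $B_0$ on the first $d$ coordinates
(a single point if $d=0$). With $U$ the Euclidean unit ball of
$\mathbb R^d$, we have $K\supseteq\epsilon U$ and
$\operatorname{vol}(K)/\operatorname{vol}(\epsilon U)=e^{H(\epsilon)}$. A
covering of $B_0$ projects to a covering of $K$, which gives the lower
bound. Each point of $B_0$ is within $\epsilon$ of its projection, so
\eqref{eq:volume} gives
\[
\log N_{2\epsilon}(B_0)\le\log N_\epsilon(K)\le d\log3+H(\epsilon)
\le H(\epsilon/3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:poly} and~\ref{thm:exp}]
By scaling, take $M=1$. We first show that
\begin{equation}\label{eq:lower}
H(\epsilon)\ge\log n\quad\Longrightarrow\quad R_n\ge\epsilon/4.
\end{equation}
Indeed $N_\epsilon(B_0)\ge n$, so we can successively choose $n$ points of
$B_0$ with mutual distances greater than $\epsilon$. Let $\mu$ be uniform
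on them. The points missed by the sample have expected total mass
$(1-1/n)^n\ge1/4$, and this mass must move at least $\epsilon$. Thus
$\E W_p(\hat\mu,\mu)\ge\E W_1(\hat\mu,\mu)\ge\epsilon/4$.

\textit{Polynomial decay.} For $s>0$,
\[
b\lfloor s/e\rfloor\le H(s^{-b})=b\sum_{m\ge1}\log_+(s/m)
\le b\int_0^s\log(s/t)\,dt=bs.
\]
The lower bound follows from \eqref{eq:lower} with $\epsilon=s^{-b}$ and
$s=e(1+b^{-1}\log n)$. For the upper bound take $s=(\log n)/(2b)$ and
$\epsilon=6s^{-b}$. Lemma~\ref{lem:volume} gives
$N_\epsilon(B_0)\le\sqrt n$, and Corollary~\ref{cor:one} gives
$R_n\lesssim(\log n)^{-b}+n^{-\kappa/(2p)}\lesssim(\log n)^{-b}$.

\textit{Exponential decay.} Let $a=\log\gamma$ and $t=\sqrt{2a\log n}$.
For real $s$, comparison with integrals gives
\[
\frac{(s_+)^2}{2a}\le H(e^{-s})=\sum_{m\ge0}(s-ma)_+\le\frac{(s+a)^2}{2a}.
\]
The lower bound follows from \eqref{eq:lower} with $\epsilon=e^{-t}$. For
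the upper bound take $A=ap/\kappa$ and $\epsilon=6e^{a+A-t}$. By
Lemma~\ref{lem:volume},
\[
\log N_\epsilon(B_0)\le\frac{(t-A)^2}{2a}
=\log n-\frac p\kappa\Big(t-\frac A2\Big).
\]
Corollary~\ref{cor:one} now gives
$R_n\lesssim\epsilon+e^{A/2-t}\lesssim e^{-t}$.
\end{proof}

\end{document}
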